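# PHASE AND GENERALIZATION REVISITED: A SHORT PROOF OF A CORRECTED OOD BOUND FOR KANS AND MLPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonlinearity–Phase–Generalization (NPG) theory bounds the source–target risk gap by a domain term plus a model term built from the total variation of the derivative (TVD) of each nonlinearity. Its main theorem is false as stated, so no proof at full strength exists. ReLU networks of depth one violate it, even with balanced labels, equiprobable domains and arbitrarily small domain leakage. We prove a corrected theorem in a few lines from the Pinsker and Cauchy–Schwarz inequalities. The correction multiplies the domain term by a constant (2 for two equiprobable domains) and adds the label shift. Both coefficients are optimal, and the model term becomes unnecessary. We also give a TVD bound valid at every depth, and determine the exact risk level up to which the original inequality holds in the absence of label shift.

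## 1 INTRODUCTION

NPG (Anonymous, n.d.) proposes one out-of-distribution (OOD) guarantee for both multilayer perceptrons (MLPs) and Kolmogorov–Arnold Networks (KANs). Its Theorem 1 asserts

$$
|\mathcal E_{tgt}(\mathcal N)-\mathcal E_{src}(\mathcal N)|\le
\underbrace{\sqrt{\frac{\delta H(E\mid Y)}2}}_{D}
+\kappa\sqrt{H(Y)(1-\gamma)}\,
\underbrace{\sqrt{\frac{L}{128\pi}\sum_{\ell,i}\mathrm{TVD}\big(\xi^{(\ell)}_i\big)^2}}_{\sqrt B}. \tag{1}
$$

This inequality has counterexamples, which leaves the question: **what is the least that must change in (1), and how short can the proof then be?**

**Why the existing argument is insufficient.** NPG composes two bounds. The first, from TVD to the global cross-bispectrum (GCB), uses spectral equalization and Wiener chaos for one layer, and passes to general depth in one sentence. The second, from GCB to the risk gap, is only sketched. Both bounds are false as stated (Sec. 3.3).

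**Our approach.** We compare each domain with a copy that keeps its labels and redraws its features from the pooled class-conditional law. Domain leakage is exactly the average divergence from these copies, and two copies differ only in their label frequencies. The argument never examines the network.

Our contributions: **1. A corrected main theorem** with optimal coefficients, a short proof and no Gaussian or disagreement assumption. **2. A disproof of (1)** that works for every value of $\kappa$. **3. A TVD bound at every depth**, which for binary labels, two equiprobable domains and no label shift changes only one factor of (1). **4. A sharp risk threshold** for the validity of (1) as printed.

## 2 Preliminaries

**Background.** A network is a composition $\mathcal N=\xi^{(L)}\circ\cdots\circ\xi^{(1)}$. Its units are $\xi_i(z)=\sigma(A_{i:}z+b_i)$ in an MLP and $\xi_i(z)=\sum_j\psi_{ij}(z_j)$ in a KAN. As in NPG's Assumption 1, it reads the phase features $U=\Phi(X)$. It predicts a label by an argmax or a threshold at zero. Logarithms are natural. We use *Pinsker's inequality* (Cover & Thomas, 2006): for probability laws $P,Q$ and measurable $f$ with values in $[0,1]$,

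$$(\mathbb E_Pf-\mathbb E_Qf)^2\le\tfrac12\mathrm{KL}(P\|Q).$$

**Domains and risks.** The domain index $E$ is discrete, with prior $w_e$, and the label $Y$ takes $K\ge2$ values. Let $P_e$ be the law of $(U,Y)$ in domain $e$, and $\mathcal E_e$ the misclassification probability there. Fix distinct source and target domains $s,t$ of positive prior, and put

$$
\Delta=|\mathcal E_t-\mathcal E_s|,\qquad
c=\sqrt{\frac1{w_s}+\frac1{w_t}}\ \ge2,\qquad
\Lambda=\frac12\sum_y|P_t(Y=y)-P_s(Y=y)|.
$$

NPG defines $\delta=I(E;U\mid Y)/H(E\mid Y)$ and $\gamma=I(Y;U)/H(Y)$. Hence

$$2D^2=I(E;U\mid Y),\qquad H(Y)(1-\gamma)=H(Y\mid U).$$

Domains share a *label mechanism* if they have the same law of $Y$ given $U$. Let $\mathcal N^\star$ be its Bayes classifier. NPG's Assumption 1 posits, for $(\delta,\gamma)\approx(0,1)$, a constant $\kappa>0$ such that in every domain with that mechanism

$$P_e(\mathcal N\text{ and }\mathcal N^\star\text{ predict differently})\le\tfrac{\kappa^2}{2}\,\mathrm{GCB}(\mathcal N). \tag{A}$$

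**Measures.** *Nonlinearity.* For locally absolutely continuous $g$, $\mathrm{TVD}(g)$ is the total variation of $g'$ on $\mathbb R$. We assume it finite and take $g'$ right-continuous. An MLP unit has $\mathrm{TVD}(\xi_i)=\|A_{i:}\|_2\mathrm{TVD}(\sigma)$, and a KAN unit has $\mathrm{TVD}(\xi_i)^2=\sum_j\mathrm{TVD}(\psi_{ij})^2$. Write $T_\ell^2=\sum_i\mathrm{TVD}(\xi_i^{(\ell)})^2$, so that $B=\frac L{128\pi}\sum_\ell T_\ell^2$.

*Phase.* For $z\in\mathbb R^n$ let $\hat z(\omega)=n^{-1/2}\sum_jz_je^{-\mathrm ij\omega}$. For standard Gaussian $x$, set

$$
V=\hat x(\omega_1)\hat x(\omega_2)-\mathbb E[\hat x(\omega_1)\hat x(\omega_2)],\qquad Z=\widehat{\mathcal N(x)}(\omega_1+\omega_2),
$$

$$
\mathrm{GCB}(\mathcal N)=\frac1{8\pi^2}\iint_{\mathsf{PS}}\frac{|\mathbb E[V\bar Z]|^2}{\mathbb E|V|^2\,\mathbb E|Z|^2}\,d\omega_1d\omega_2, \tag{2}
$$

where the principal simplex $\mathsf{PS}$ has area $\pi^2/4$. This is the normalization of NPG's Appendix C.1. Our counterexamples use only that GCB is positive, finite and unchanged by scaling the output.

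## 3 The Corrected Theory and Its Implications

We first state and prove the main result. **Sec. 3.1** bounds GCB by TVD, and **Sec. 3.2** turns that into a risk bound. **Sec. 3.3** gives the counterexamples, and **Sec. 3.4** identifies when (1) survives.

**Theorem 1 (Main theorem, corrected OOD bound).**

*(a) Every measurable $f(U,Y)$ with values in $[0,1]$ satisfies $|\mathbb E_{P_t}f-\mathbb E_{P_s}f|\le cD+\Lambda$. In particular, every MLP and KAN satisfies*

$$\Delta\le c\sqrt{\frac{\delta H(E\mid Y)}2}+\Lambda. \tag{3}$$

*(b) Fix the domain prior. If constants $\alpha,\beta$ give*

$$\Delta\le\alpha D+\beta\Lambda+\kappa\sqrt{H(Y)(1-\gamma)}\sqrt B$$

*in all instances satisfying (A), then $\alpha\ge c$ and $\beta\ge1$. In particular (1), which has $(\alpha,\beta)=(1,0)$, is false.*

*Proof.* (a) Define $Q_e$ by drawing $Y$ as in domain $e$, and then drawing $U$ from the pooled law of $U$ given $Y$. By the definition of conditional mutual information,

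$$\sum_ew_e\mathrm{KL}(P_e\|Q_e)=I(E;U\mid Y)=2D^2.$$

Put $d_e=\mathbb E_{P_e}f-\mathbb E_{Q_e}f$. Cauchy–Schwarz and then Pinsker give

$$|d_t-d_s|\le c\sqrt{w_sd_s^2+w_td_t^2}\le cD.$$

The numbers $\mathbb E_{Q_t}f$ and $\mathbb E_{Q_s}f$ average the same function $\mathbb E[f\mid Y]\in[0,1]$ against the two label laws, so they differ by at most $\Lambda$. Adding the two estimates proves (a).

(b) In Propositions 1 and 2 below, $\gamma=1$, so the model term vanishes. Proposition 1 has $D=0$ and $\Delta/\Lambda\to1$ as $a\to\infty$. Proposition 2 with $r=\frac12$ has $\Lambda=0$ and $\Delta/D\to c$. ∎

**Consequences.** 1. Replacing $D$ by $cD+\Lambda$ makes (1) true at every depth and width. 2. The same holds for NPG's variant with orthogonal layer bispectra, since the model term is not used. 3. Retaining the model term does not allow either coefficient to be lowered.

### 3.1 From Nonlinearities to the Bispectrum

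GCB ignores the scale of the output and TVD does not, so a bound relating them needs a scale factor. Let $J_\ell(z)$ be the Jacobian matrix of layer $\ell$, with entries $\sigma'(A_{i:}z+b_i)A_{ij}$ or $\psi_{ij}'(z_j)$. Define

$$
\lambda=\max_\ell\prod_{k\ne\ell}\sup_z\|J_k(z)\|_{\rm op},\qquad
p=\min_\omega\mathbb E\big|\widehat{\mathcal N(x)}(\omega)\big|^2,\qquad
G=\frac{\lambda}{\sqrt p}.
$$

Here $x$ is standard Gaussian and an empty product equals 1.

**Theorem 2 (TVD bound for GCB at every depth).** *If $p>0$, then*

$$\mathrm{GCB}(\mathcal N)\le G^2\,\frac L{256}\sum_{\ell=1}^LT_\ell^2=\frac\pi2\,G^2B.$$

Appendix A.1 gives the proof. TVD limits the fluctuation of each layer's Jacobian, these fluctuations telescope across layers, and one integration by parts converts them into the bispectrum. No chaos expansion or equalization is needed.

### 3.2 From the Bispectrum to OOD Generalization

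**Theorem 3 (TVD bound for the risk gap).** *Suppose that $s,t$ share a label mechanism, that (A) holds in both, and that $p>0$. Then*

$$\Delta\le\Big(1-\frac1K\Big)(cD+\Lambda)+\kappa\,G\sqrt B. \tag{4}$$

*Proof.* In either domain, the risk of $\mathcal N^\star$ is the mean of $1-\max_yP(y\mid U)$, which lies in $[0,1-\frac1K]$. By Theorem 1(a), the two Bayes risks differ by at most $(1-\frac1K)(cD+\Lambda)$.

By (A), both excess risks of $\mathcal N$ lie in $[0,q]$, where $q=\min\{1,\kappa^2\mathrm{GCB}/2\}$. They therefore differ by at most $q$. Theorem 2 gives $q\le\sqrt q\le\kappa G\sqrt{\pi B/4}\le\kappa G\sqrt B$. ∎

**Consequences.** For $K=2$, $w_s=w_t=\frac12$ and $\Lambda=0$, inequality (4) is exactly (1) with $\sqrt{H(Y)(1-\gamma)}$ replaced by $G$. The domain term, the sum over layers and the constant $128\pi$ are all kept.

### 3.3 Case Study: One ReLU Layer

In the source domain let $X$ be standard Gaussian in $\mathbb R^5$. Its DFT coefficients at frequencies 1 and 2 are independent circular Gaussians, so their phases $\theta_1,\theta_2$ are independent and uniform on $[0,2\pi)$. With $F$ the standard normal distribution function, define the phase features

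$$U_j=F^{-1}(\theta_j/2\pi),\qquad j=1,2.$$

Thus both $X$ and $U$ are standard Gaussian in the source. Consider

$$\mathcal N_a(u)=\big(\mathrm{ReLU}(u_1-a),\ \mathrm{ReLU}(u_2-a)\big),$$

which predicts 1 when its first output is positive. It is both an MLP and a KAN. Since $L=1$, the two depth prefactors offered by NPG coincide.

**Lemma 1.** *We have $0<\mathrm{GCB}(\mathcal N_a)<\infty$. Hence $\mathcal N_a$ satisfies (A), with one constant $\kappa$ for all domains.*

The first example sits exactly at NPG's ideal point $(\delta,\gamma)=(0,1)$.

**Proposition 1 (Label shift).** *Let $Y=\mathbf 1\{U_1>0\}$, $a>0$ and $0<\Lambda<\frac12$. Form the target by reweighting the classes so that $P_t(Y=1)=\frac12+\Lambda$. Let any other domain equal the source. Then $(\delta,\gamma)=(0,1)$ and the right side of (1) is zero, while*

$$\Delta(\mathcal N_a)=(2F(a)-1)\Lambda>0.$$

Excluding label shift does not rescue (1).

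**Proposition 2 (Balanced labels).** *Fix $r\in(0,1)$, and let*

$$W=\mathbf 1\{U_2\le F^{-1}(r)\},\qquad Y=\mathbf 1\{U_1>0\}\oplus W,$$

*where $\oplus$ is addition modulo 2. Form domain $e$ by reweighting the two values of $W$ so that $P_e(W=1)=r_e$. Take $r_s=r$ and $r_t=r+\tau$, and give any other domain the value $\bar r=r+\tau w_t/(w_s+w_t)$. Then labels are uniform in every domain, $\gamma=1$, and as $\tau\downarrow0$,*

$$\delta\to0,\qquad \Delta(\mathcal N_0)/D\to2c\sqrt{r(1-r)}.$$

*Any resulting violation of (1) persists, with the same $\kappa$, under sufficiently small label noise, for which $\gamma<1$.*

In both examples all domains share one labeling function. The model term is zero, so the choice of $\kappa$ is irrelevant. The examples also refute NPG's Theorem 3, whose model term carries the same factor $\sqrt{1-\gamma}$. A separate defect explains the need for $G$.

**Proposition 3 (Rescaling).** *For every KAN or ReLU-MLP and every $\varepsilon>0$, there is a network with the same architecture, predictions and GCB, and with $B$ replaced by $\varepsilon^2B$. In particular, the bound $\mathrm{GCB}\le B$ of NPG's Theorem 2 is false.*

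The proofs are in Appendices A.2–A.5.

### 3.4 Accurate Networks Do Obey the Original Bound

**Theorem 4 (Sharp risk threshold).** *Let $0<r\le\frac12$. If $\Lambda=0$ and $\mathcal E_s,\mathcal E_t\le r$, then*

$$\Delta\le2c\sqrt{r(1-r)}\,D.$$

*For a fixed prior, (1) holds in all such instances satisfying (A) if and only if $4c^2r(1-r)\le1$.*

The proof is in Appendix A.6.

**Take-away.** With two equiprobable domains and no label shift, (1) is guaranteed when both error rates are at most $(2-\sqrt3)/4\approx6.7\%$. No larger threshold works.

## 4 Results

Table 1 evaluates the examples from their closed forms. Each gap exceeds the NPG bound, and the last nearly attains (3). Measuring entropy in bits multiplies $D$ by about $1.20$, which removes none of the violations.

*Table 1: Two equiprobable domains, with $\gamma=1$ throughout. Values are rounded.*

| Instance | $\delta$ | $\mathcal E_s$ | $\mathcal E_t$ | Gap | NPG bound (1) | Bound (3) |
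|---|---|---|---|---|---|---|
| Prop. 1, $F(a)=\frac34$, $\Lambda=\frac14$ | 0 | 0.25 | 0.375 | 0.125 | 0 | 0.25 |
| Prop. 2, $r=0.2$, $\tau=0.1$ | 0.0097 | 0.2 | 0.3 | 0.1 | 0.0579 | 0.1158 |
| Prop. 2, $r=0.5$, $\tau=0.1$ | 0.0073 | 0.5 | 0.6 | 0.1 | 0.0503 | 0.1006 |

## 5 Related Work

**Label shift and conditional shift.** The closest precedents for Theorem 1(a) are Tachet des Combes et al. (2020) and Shui et al. (2020). Both split the risk gap into a label part and a class-conditional part, the former through conditional error rates and the latter through Jensen–Shannon divergence. The constant $1/\sqrt2$ in Theorem 1 of the arXiv version of Shui et al. is also contradicted by the second row of Table 1, where that divergence equals $2D^2$.

**Information-theoretic bounds.** Comparing a joint law with a decoupled copy is a standard technique (Xu & Raginsky, 2017). In fair representation learning, Gupta et al. (2021) bound parity gaps by mutual information, and Xu (2026) controls bounded tests by conditional mutual information. Theorem 1(a) applies this technique, and we claim no novelty for the method. Our contribution there is to show that it gives the optimal correction of (1).

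**Smoothness of deep networks.** Aziznejad et al. (2020) use second-order total variation to bound Lipschitz constants. Closest to Theorem 2, Bagrow (2026) bounds the curvature of a KAN by edge curvatures, under assumptions that include bounded densities of hidden inputs. Our proof combines the telescoping familiar from perturbation bounds (Neyshabur et al., 2018) with Gaussian integration by parts (Stein, 1981). NPG uses the latter for one layer, and Torop et al. (2023) use it for ReLU networks. The decomposition around the Bayes rule in Theorem 3 follows NPG's sketch. Proposition 3 uses a rescaling of the kind studied by Dinh et al. (2017).

## 6 Conclusions

The main NPG inequality is false as printed. Replacing its domain term by $cD+\Lambda$ gives a true statement with optimal coefficients and a proof from two classical inequalities. TVD bounds the gap once the scale of the network is accounted for.

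**Scope.** The results concern population risks of predictors that read $\Phi(X)$, and do not address NPG's experiments. **Limitations.** The factor $G$ can grow exponentially with depth, and we claim no improvement of Theorems 2–3 for orthogonal bispectra. **Future work.** Ranking architectures by TVD would require control of both $G$ and $\kappa$ in trained networks.

## REFERENCES

Anonymous. Nonlinearity–Phase–Generalization theory: OOD bounds for KANs and MLPs. Manuscript under double-blind review, n.d.

S. Aziznejad, H. Gupta, J. Campos, and M. Unser. Deep neural networks with trainable activations and controlled Lipschitz constant. arXiv:2001.06263, 2020.

J. Bagrow. KANs need curvature: penalties for compositional smoothness. arXiv:2605.02190, 2026.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio. Sharp minima can generalize for deep nets. In *ICML*, 2017.

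U. Gupta, A. M. Ferber, B. Dilkina, and G. Ver Steeg. Controllable guarantees for fair outcomes via contrastive information estimation. arXiv:2101.04108, 2021.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In *ICLR*, 2018.

C. Shui, Q. Chen, J. Wen, F. Zhou, C. Gagné, and B. Wang. Beyond $\mathcal H$-divergence: Domain adaptation theory with Jensen–Shannon divergence. arXiv:2007.15567, 2020.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

R. Tachet des Combes, H. Zhao, Y.-X. Wang, and G. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. In *NeurIPS*, 2020.

M. Torop et al. SmoothHess: ReLU network feature interactions via Stein's lemma. arXiv:2311.00858, 2023.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

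S. Xu. Separation-utility Pareto frontier: An information-theoretic characterization. arXiv:2602.04408, 2026.

## A Detailed Proofs

### A.1 Theorem 2

*Proof.* Let $x$ be standard Gaussian. Evaluate each $J_\ell$ at the input that layer $\ell$ receives, and put $M_\ell=\mathbb EJ_\ell$.

The nonlinearities are Lipschitz and differentiable off a countable set. The Jacobian of $\mathcal N$ is therefore $J=J_L\cdots J_1$ almost everywhere. Kinks do not affect this chain rule: on the set where a nonlinearity's argument equals a given kink, both the argument and the output are constant, so both have zero gradient almost everywhere on that set.

**Fluctuation of the Jacobian.** The values of $g'$ lie in an interval of length $\mathrm{TVD}(g)$. Its variance at any random argument is thus at most $\mathrm{TVD}(g)^2/4$. Summing over matrix entries gives, for both architectures,

$$\mathbb E\|J_\ell-M_\ell\|_F^2\le T_\ell^2/4.$$

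With $M=M_L\cdots M_1$,

$$J-M=\sum_{\ell=1}^LJ_L\cdots J_{\ell+1}(J_\ell-M_\ell)M_{\ell-1}\cdots M_1.$$

Since $\|M_k\|_{\rm op}\le\sup_z\|J_k(z)\|_{\rm op}$, the $\ell$-th summand has Frobenius norm at most $\lambda\|J_\ell-M_\ell\|_F$. Cauchy–Schwarz over $\ell$ yields

$$\mathbb E\|J-M\|_F^2\le\frac{\lambda^2L}4\sum_\ell T_\ell^2. \tag{5}$$

**Integration by parts.** Fix $\omega_1,\omega_2$. Write $V=x^\top Sx-\operatorname{tr}S$ with $S\ne0$ complex symmetric, and $Z=v^\top\mathcal N(x)$ with $\|v\|_2=1$. Gaussian moments give $\mathbb E|V|^2=2\|S\|_F^2$ and $\mathbb E\|Sx\|_2^2=\|S\|_F^2$.

For Lipschitz $g$, integration by parts in $x_i$ gives $\mathbb E[(x_ix_j-\mathbf 1_{i=j})g]=\mathbb E[x_j\partial_ig]$. Using this and then $\mathbb Ex=0$,

$$\mathbb E[V\bar Z]=\mathbb E[\bar v^\top JSx]=\mathbb E[\bar v^\top(J-M)Sx].$$

Hence $|\mathbb E[V\bar Z]|^2\le\|S\|_F^2\,\mathbb E\|J-M\|_F^2$. By (5), the integrand in (2) is at most

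$$\frac{\mathbb E\|J-M\|_F^2}{2p}\le\frac{G^2L}8\sum_\ell T_\ell^2.$$

Multiplying by $\frac1{8\pi^2}\cdot\frac{\pi^2}4=\frac1{32}$ finishes the proof. ∎

### A.2 Lemma 1

*Proof.* By independence, $\mathbb E[(x_jx_k-\mathbf 1_{j=k})\mathrm{ReLU}(x_m-a)]$ vanishes unless $j=k=m$. In that case it equals $\mathbb E[x_m\mathbf 1\{x_m>a\}]=F'(a)$. Therefore $\mathbb E[V\bar Z]=F'(a)/\sqrt2>0$ at every frequency pair. The integrand in (2) is thus positive, and it is at most 1 by Cauchy–Schwarz. The choice $\kappa^2=2/\mathrm{GCB}(\mathcal N_a)$ satisfies (A) in every domain. ∎

### A.3 Proposition 1

*Proof.* The label is a nonconstant function of $U$, so $\gamma=1$. Reweighting the classes preserves the law of $U$ given $Y$, so $\delta=0$. The network errs exactly when $0<U_1\le a$. This event has probability 0 in class 0 and $2F(a)-1$ in class 1. The probability of class 1 rises by $\Lambda$, which gives the stated gap. ∎

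### A.4 Proposition 2

*Proof.* In each domain $U_1$ is standard normal and independent of $W$. Hence $Y$ is uniform and independent of $E$. It is a function of $U$, so $\gamma=1$. The network $\mathcal N_0$ errs exactly when $W=1$, so $\Delta=\tau$.

The law of $U$ given $W$ is common to all domains. With $h$ the binary entropy,

$$I(E;U\mid Y)=I(E;U,Y)-I(E;Y)=I(E;U)=I(E;W)=h(\bar r)-\sum_ew_eh(r_e). \tag{6}$$

We have $\sum_ew_er_e=\bar r$, $\sum_ew_e(r_e-\bar r)^2=\tau^2/c^2$ and $h''(r)=-1/(r(1-r))$. Taylor expansion gives

$$2D^2=\frac{\tau^2}{2c^2r(1-r)}+O(\tau^3).$$

Since $H(E\mid Y)=H(E)>0$ is fixed, both limits follow.

Finally, flip each label independently with probability $\eta<\frac12$. Labels remain uniform in each domain, and independent of $E$ given $U$, so (6) still holds. The Bayes classifier is unchanged, and hence so is (A). The gap becomes $(1-2\eta)\tau$ and the model term becomes $\kappa\sqrt{h(\eta)B}$. A strict violation therefore persists for small $\eta>0$. ∎

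### A.5 Proposition 3

*Proof.* In layer $\ell$ of a KAN, replace each $\psi(u)$ by $\varepsilon^\ell\psi(u/\varepsilon^{\ell-1})$. In layer $\ell$ of a ReLU-MLP, replace $(A,b)$ by $(\varepsilon A,\varepsilon^\ell b)$. Every unit's TVD is multiplied by $\varepsilon$. By induction, the output of layer $\ell$ is multiplied by $\varepsilon^\ell$, so predictions and GCB are unchanged. For $\mathcal N_0$, whose GCB is positive by Lemma 1, a small $\varepsilon$ gives $B<\mathrm{GCB}$. ∎

**Interpretation.** A lower bound on output power alone does not repair NPG's Theorem 2. Appending the linear KAN layer $z\mapsto\varepsilon^{-L}z$, whose TVD is zero, restores the original output while $B$ still tends to zero.

### A.6 Theorem 4

*Proof.* Since $\Lambda=0$, the laws $Q_s$ and $Q_t$ from Theorem 1 coincide. Let $m$ be the error probability under this law, and write $\mathrm{kl}$ for the divergence between Bernoulli laws. Passing to the error indicator cannot increase divergence, so

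$$2D^2\ge w_s\,\mathrm{kl}(\mathcal E_s\|m)+w_t\,\mathrm{kl}(\mathcal E_t\|m),\qquad
\mathrm{kl}(z\|m)=\int_z^m\frac{u-z}{u(1-u)}\,du.$$

Moving $m$ to the nearest point of the interval between $\mathcal E_s$ and $\mathcal E_t$ increases neither divergence, so we may assume it lies there. On that interval $u(1-u)\le r(1-r)$. Thus $\mathrm{kl}(\mathcal E_e\|m)\ge(\mathcal E_e-m)^2/(2r(1-r))$ for $e=s,t$. By Cauchy–Schwarz,

$$\Delta^2\le c^2\big[w_s(\mathcal E_s-m)^2+w_t(\mathcal E_t-m)^2\big]\le4c^2r(1-r)D^2.$$

If $4c^2r(1-r)\le1$, then $\Delta\le D$ and (1) follows. Otherwise choose $r'<r$ with $4c^2r'(1-r')>1$. Proposition 2 at $r'$, with small $\tau$, has both risks below $r$ and violates (1). ∎
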